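# An Elementary Proof of Risk Bounds for Personalized Diagnostic Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wang, Huang and Zeng estimate which of two diagnostic modalities suits a subject by fitting a weighted support vector machine. Their main theorem bounds the excess risk when each subject receives only one modality. We give a self-contained analysis that needs no covering numbers, chaining or uniform convergence of kernel estimators. After clipping, the hinge criterion is linear, so estimated weights cost only their mean absolute error. The analysis shows that the published theorem is false as stated: the criterion counts the probability of disease status twice, and the fitted rule can converge to the worst one. For the published estimator, we prove the claimed rate for the risk it actually targets, and for the intended risk when the two are comparable. After one denominator is changed, we prove the rate for the intended risk without this restriction. In both cases a logarithmic factor is removed. The paired-design bound follows from the same lemma.

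**Keywords:** Weighted support vector machine; Unpaired design; Kernel matching; Excess risk

## 1. Introduction

An imaging test that works well for one patient may work poorly for another, so it is useful to choose the test from the patient's characteristics. Liu, Wang, Huang and Zeng [1] formulated this choice as weighted classification. In a paired study, each subject takes both tests and supplies a label. In an unpaired study, labels come from comparing similar subjects who took different tests. The terms of the criterion are then dependent and contain estimated propensities. The risk bound for this second design is Theorem 3 of [1], the only theorem proved there.

The existing argument draws on three substantial results: an entropy bound for Gaussian reproducing kernel Hilbert spaces [2], a large deviation inequality for empirical processes [3], and uniform rates for kernel estimators [4]. Fisher consistency and the paired-design bound are taken from outcome weighted learning [5]. For independent weights, shorter arguments based on stability or strong convexity give an expected estimation error of order $(n\lambda)^{-1}$; see [6] and, for outcome weighted learning, Wang [7, Theorem 3.2]. These results do not cover the unpaired criterion. Inserting estimated weights directly multiplies their error by the size of the fitted function, whose a priori bound is of order $\lambda^{-1/2}$. We know of no other proof of the unpaired bound.

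This paper proves one inequality that allows arbitrary nonnegative, data-dependent weights and charges only their mean absolute error. The unpaired design then requires just the mean and variance of a kernel sum. Computing that mean also exposes an error in [1], which we confirm by a counterexample and repair by normalizing the criterion.

The individual devices are known. Clipping is standard for support vector machines [8]. Keeping a quadratic term inside a Rademacher supremum is the idea of offset complexity [9, 10], and our contraction step is the Ledoux–Talagrand argument in the form of Meir and Zhang [11]. Lemma 1 adapts the Gaussian smoothing in [2, Theorem 2.7]. The normalization is that of Nadaraya and Watson, whose integrated error is known not to require a lower bound on the density [12]. Averaging over matched sets is also used for treatment rules in [13]. Our contribution is the reduction that combines these devices, together with the correction.

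## 2. Methods

### 2.1. Diagnostic rules and their risk

A subject has features $X\in\mathbb R^d$, disease status $D\in\{0,1\}$ and scores $Y_A,Y_B$ under the two modalities. Subjects are independent and identically distributed. As in [1], the label is $V=(2D-1)\operatorname{sign}(Y_A-Y_B)$, with $V=0$ at ties. The weight $W$ is $\omega D+(1-\omega)(1-D)$ for a fixed $\omega\in[0,1]$, optionally multiplied by $|Y_A-Y_B|$.

A function $f$ selects $A$ when $f(X)\ge0$; for decision functions we set $\operatorname{sign}0=1$. The risk and the Bayes decision function are
$$\mathcal R(f)=E[W I\{V\ne\operatorname{sign}f(X)\}],\qquad f^*(x)=E[WV\mid X=x].$$
For any function $\eta$, put
$$\mathcal E_\eta(f)=E\big[|\eta(X)|\,I\{\operatorname{sign}f(X)\ne\operatorname{sign}\eta(X)\}\big].$$
Since $\mathcal R(f)$ is a constant minus $\frac12E[f^*(X)\operatorname{sign}f(X)]$, the excess risk is $\mathcal R(f)-\mathcal R(f^*)=\mathcal E_{f^*}(f)$.

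### 2.2. The paired design

Let $\mathcal L(t)=(1-t)_+$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-\sigma^2|x-x'|^2)$, with norm $\|\cdot\|$. The paired estimator minimizes, over $\mathcal H$,
$$\frac1n\sum_i W_i\,\mathcal L(V_if(X_i))+\lambda\|f\|^2. \tag{1}$$

### 2.3. The unpaired design

Here one observes $O=(X,D,M,Y)$, where $Y=Y_A$ if $M=1$ and $Y=Y_B$ if $M=-1$. Let $p(m,X,D)=P(M=m\mid X,D)$ have an estimate $\hat p$. Write $p_i,\hat p_i$ for their values at $(M_i,X_i,D_i)$. For a bandwidth $a$, define
$$I_{ij}=I(M_i\ne M_j,\ D_i=D_j),\qquad V_{ij}=(2D_i-1)M_i\operatorname{sign}(Y_i-Y_j),\qquad k_{ij}=a^{-d}k(|X_i-X_j|/a).$$
Let $Q_{ij}$ be the weight $W$ computed from $D_i$ and the scores $Y_i,Y_j$. The estimator $\hat f$ of [1] minimizes
$$\frac1{n^2}\sum_{i,j}\frac{I_{ij}k_{ij}}{\hat p_i\,\hat p_j}\,Q_{ij}\,\mathcal L(V_{ij}f(X_i))+\lambda\|f\|^2. \tag{2}$$
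We have fixed two misprints. In [1], $V_{ij}$ has $M_j$ in place of $M_i$, which reverses the intended labels, and the kernel has the one-dimensional factor $a^{-1}$.

We also study the normalized estimator $\hat f_N$, which minimizes (2) after the replacement
$$\hat p_j\ \longrightarrow\ S_i=\frac1n\sum_l I_{il}k_{il}. \tag{3}$$
Terms with $S_i=0$ are omitted. This is still a weighted support vector machine, and it has no new tuning parameter.

## 3. Theoretical Properties

Throughout, $W\le B$, and $X$ lies in a compact convex set $\mathcal X$ with nonempty interior. The set $\mathcal X$ need not be the support of $X$. Bounded weights and features are implicit in the empirical process argument of [1]. The letter $C$ denotes constants independent of $n,\lambda,\sigma,a,\tau$.

The first result is Fisher consistency for the hinge risk $\mathcal R_{\mathcal L}(f)=E[W\mathcal L(Vf(X))]$.

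**Theorem 1.** *For every measurable $f$,*
$$\mathcal R(f)-\mathcal R(f^*)\le\mathcal R_{\mathcal L}(f)-\inf\mathcal R_{\mathcal L}.$$
*In particular, a minimizer of $\mathcal R_{\mathcal L}$ has the sign of $f^*$ almost surely on $\{f^*\ne0\}$.*

Rates require the geometric noise condition of [1, 2]. Let $\Delta_\eta(x)$ be the distance from $x$ to $\{x'\in\mathcal X:\eta(x)\eta(x')<0\}$, taken to be infinite if this set is empty. For fixed $q>0$, we say that $\eta$ satisfies (G) if
$$E\big[|\eta(X)|\exp\{-\Delta_\eta(X)^2/t\}\big]\le C_0t^{qd/2}\quad\text{for all }t>0. \tag{G}$$
We always take $\sigma=\lambda^{-1/\{(q+1)d\}}$ and write $\beta=q/(q+1)$. For $\delta>0$ and $0<\nu<2$, the constants used in [1] are
$$c_1=\frac2{2+\nu}+\frac{(2-\nu)(1+\delta)}{(2+\nu)(1+q)},\qquad c_2=\frac{2(1+q)}{(4+\nu)q+2+(2-\nu)(1+\delta)}.$$

**Theorem 2.** *Suppose $f^*$ satisfies (G), and let $\tau>0$. With probability at least $1-e^{-\tau}$, the minimizer of (1) has excess risk at most*
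$$C\{\lambda^\beta+(n\lambda)^{-1}+\sqrt{\tau/n}\},$$
*and also at most*
$$C\{\lambda^{-c_1}n^{-2/(2+\nu)}+\tau\lambda^{-\beta}n^{-1}+\lambda^\beta\}.$$
*For $\lambda=n^{-c_2}$, the excess risk is $O_p(n^{-c_2\beta})$.*

The last two assertions are Theorem 2 of [1]. For the unpaired design we use the conditions of [1], with their regularity requirements written out.

- **(C.1)** $Y_A$, $Y_B$ and $M$ are independent given $(X,D)$.
- **(C.2)** The conditional density $h(x\mid M,D,Y)$ of $X$ is $C^2$ on $\mathcal X$, with derivatives of orders $0,1,2$ bounded uniformly in $(M,D,Y)$. The uniformity is automatic for scores with finitely many values.
- **(C.3)** The kernel $k$ is bounded and nonnegative, with $\int k(|z|)\,dz=1$ and $\int|z|^2k(|z|)\,dz<\infty$.
- **(C.4)** $p\ge p_0>0$ and $\sup|\hat p-p|=O_p(n^{-\gamma})$ for some $\gamma>0$.

Theorem 3 of [1] asserts that, if $f^*$ satisfies (G) and $\lambda=n^{-c_2}$, then
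$$\mathcal R(\hat f)-\mathcal R(f^*)=O_p\{n^{-c}+n^{-\gamma}+(na^d/\log n)^{-1/2}+a^2\}. \tag{4}$$
The exponent $c$ is described there as a constant depending on $(q,\nu,\delta)$. It is again denoted $c_2$, but the last display of that proof gives $c=(2+\nu)c_2\beta/4$, which is less than $c_2\beta$.

To state what is true, let $\rho(x,D)$ be the joint density of $(X,D)$, and set
$$f^\circ(x)=E[\rho(X,D)WV\mid X=x],\qquad r_n=\lambda^\beta+(n\lambda)^{-1}+n^{-\gamma}+(na^d)^{-1/2}+a^2.$$

**Theorem 3.** *Assume (C.1)–(C.4), and let $\lambda=\lambda_n\in(0,1]$ and $a=a_n>0$.*

*(a) Published estimator. If $f^\circ$ satisfies (G) and $p$ is $C^2$ in $x$ on $\mathcal X$, then $\mathcal E_{f^\circ}(\hat f)=O_p(r_n)$.*

*(b) Normalized estimator. If $f^*$ satisfies (G), then $\mathcal R(\hat f_N)-\mathcal R(f^*)=O_p(r_n)$.*

Since $c_2(1+\beta)<1$, the first two terms of $r_n$ are $O(n^{-c_2\beta})$ when $\lambda=n^{-c_2}$. Part (b) therefore gives (4) for $\hat f_N$, with a larger exponent and no logarithm. The density of $X$ may vanish, and $\hat p$ may be computed from the same data in any way that satisfies (C.4).

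For the published estimator, part (a) gives (4) whenever its target is comparable to the intended one. Write $\eta_D(x)=E[WV\mid X=x,D]$.

**Corollary 1.** *In the setting of Theorem 3, suppose that $f^*$ satisfies (G), that $\rho>0$ on $\mathcal X\times\{0,1\}$, and that $f^\circ=bf^*$ for a function $b$ lying between two positive constants. Then $\mathcal R(\hat f)-\mathcal R(f^*)=O_p(r_n)$. Such a $b$ exists if $P(D=1\mid X)=1/2$, or if $\eta_0\eta_1\ge0$.*

The last condition says that sensitivity and specificity never favor opposite modalities at the same $x$. The proofs are in Appendices A and B.

## 4. A Counterexample

We show that (4) can fail under all of its hypotheses. Let $X$ be uniform on $[0,1]$, let $Y_B=1$, and let $Y_A\in\{0,2\}$ with $P(Y_A=2\mid X)=X$. Let $D$ and $M$ be independent of each other and of $(X,Y_A)$, with $P(D=1)=1/4$ and $P(M=1)=1/2$. Take $\hat p=p$, $a=n^{-1/5}$, $\lambda=n^{-c_2}$ and $\omega=6/7$, which is $\omega_0=2/3$ in the notation of [1].

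The conditional densities of $X$ are $1$, $2x$ and $2(1-x)$, so (C.1)–(C.4) hold with any kernel as in (C.3). The two versions of $W$ coincide, and
$$f^*(x)=\Big(\frac14\cdot\frac67-\frac34\cdot\frac17\Big)(2x-1)=\frac3{28}(2x-1),$$
$$f^\circ(x)=\Big(\frac1{16}\cdot\frac67-\frac9{16}\cdot\frac17\Big)(2x-1)=-\frac14f^*(x).$$
Both functions satisfy (G) with $q=2$, since $\Delta(x)=|x-1/2|$ for $x\neq1/2$. By Theorem 3(a),
$$\mathcal R(\hat f)-\mathcal R(f^*)=E|f^*(X)|-4\,\mathcal E_{f^\circ}(\hat f)\ \xrightarrow{\ p\ }\ \frac3{56}.$$
This is the largest possible excess risk, whereas the rate in (4) tends to zero.

The error in [1] occurs when the indicator that two subjects share a disease status is dropped from an expectation. That indicator contributes a factor $P(D\mid X)$, which changes the balance between sensitivity and specificity. Replacement (3) divides this factor out, together with the density of $X$.

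## 5. Discussion

Both designs reduce to Lemma 2 below. Its only random supremum involves independent subjects, and it is bounded by completing a square. Matching and propensity estimation enter through an average error that does not involve the fitted function.

The unpaired theorem cannot be proved as printed. We have proved its conclusion in full for the normalized estimator, and under the additional conditions of Corollary 1 for the published one. The simulation model in Section 4.1 of [1] has $P(D=1\mid X)=1/2$, so the discrepancy between the two targets does not appear there. Apart from part (a), we make no claim about the rate of the published estimator when the density vanishes.

## References

1. Liu Y, Wang Y, Huang C, Zeng D. Estimating personalized diagnostic rules depending on individualized characteristics. *Statistics in Medicine*. 2017; 36(7):1099–1117.
2. Steinwart I, Scovel C. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*. 2007; 35(2):575–607.
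3. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.
4. Hansen BE. Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*. 2008; 24(3):726–748.
5. Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*. 2012; 107(499):1106–1118.
6. Bousquet O, Elisseeff A. Stability and generalization. *Journal of Machine Learning Research*. 2002; 2:499–526.
7. Wang Z. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204; 2026.
8. Steinwart I, Christmann A. *Support Vector Machines*. Springer; 2008.
9. Liang T, Rakhlin A, Sridharan K. Learning with square loss: localization through offset Rademacher complexity. *Conference on Learning Theory*; 2015.
10. Zhang T. *Mathematical Analysis of Machine Learning Algorithms*. Cambridge University Press; 2023.
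11. Meir R, Zhang T. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*. 2003; 4:839–860.
12. Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. Springer; 2002.
13. Wu P, Zeng D, Wang Y. Matched learning for optimizing individualized treatment strategies using electronic health records. *Journal of the American Statistical Association*. 2020; 115:380–392.
14. McDiarmid C. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press; 1989:148–188.

## Appendix A. Proofs of Theorems 1 and 2

We quote two standard facts.

- If $K(x,x')=\langle\Phi_x,\Phi_{x'}\rangle$ in some Hilbert space, then $x\mapsto\langle\Phi_x,u\rangle$ belongs to $\mathcal H$, with norm at most that of $u$ [8, Theorem 4.21].
- Let $Z$ be a function of $n$ independent variables that changes by at most $b$ when one of them is changed. Then $Z\le EZ+b\sqrt{n\tau/2}$ with probability at least $1-e^{-\tau}$ [14].

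Write $\bar t=\max\{-1,\min(t,1)\}$. Since $\mathcal L(t)\ge1-\bar t$, for all $w^+,w^-\ge0$ we have
$$w^+\mathcal L(t)+w^-\mathcal L(-t)\ \ge\ w^++w^--(w^+-w^-)\,\bar t,\quad\text{with equality if }|t|\le1. \tag{A.1}$$
Also, $|\eta|-\eta\bar f$ is nonnegative, and it is at least $|\eta|$ where the signs of $f$ and $\eta$ differ. Hence
$$\mathcal E_\eta(f)\le E[|\eta|-\eta\bar f]. \tag{A.2}$$

**Proof of Theorem 1.** By (A.1), $\mathcal R_{\mathcal L}(f)\ge EW-E[f^*\bar f]$, with equality if $|f|\le1$. Thus $\inf\mathcal R_{\mathcal L}=EW-E|f^*|$, and (A.2) finishes the proof. ∎

**Lemma 1.** *If $\eta$ is bounded and satisfies (G), there is $g\in\mathcal H$ with $|g|\le1$ and*
$$E[|\eta|-\eta g]+\lambda\|g\|^2\le C\lambda^\beta.$$

*Proof.* For $z$ within distance $1$ of $\mathcal X$, let $s(z)=1$ if $z$ is at least as close to $\{\eta>0\}$ as to $\{\eta<0\}$, and let $s(z)=-1$ otherwise. Put $s=0$ elsewhere. If $\eta(x)\ne0$, the triangle inequality shows that $s=\operatorname{sign}\eta(x)$ on the open ball about $x$ of radius $\min\{\Delta_\eta(x)/2,1\}$.

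Let $\zeta$ have density $\varphi(z)=(2\sigma^2/\pi)^{d/2}e^{-2\sigma^2|z|^2}$, and put $g(x)=E\,s(x+\zeta)$, so that $|g|\le1$. Because
$$K(x,x')=(\pi/\sigma^2)^{d/2}\int\varphi(z-x)\varphi(z-x')\,dz,$$
the first quoted fact gives $\|g\|^2\le(\sigma^2/\pi)^{d/2}\int s^2\le C\sigma^d$. Since $Ee^{\sigma^2|\zeta|^2}=2^{d/2}$, Markov's inequality gives
$$|\eta|-\eta g\le2^{1+d/2}|\eta|\big(e^{-\sigma^2\Delta_\eta^2/4}+e^{-\sigma^2}\big).$$
By (G), the mean of the right side is at most $C\sigma^{-qd}$. Finally, $\sigma^{-qd}=\lambda\sigma^d=\lambda^\beta$. ∎

**Lemma 2.** *Let $(X_i,U_i)$ be independent copies of $(X,U)$, where $|U|\le B'$ and $\eta(x)=E[U\mid X=x]$ satisfies (G). With probability at least $1-e^{-\tau}$, the following holds for all weights $w_i^\pm\ge0$ simultaneously. The minimizer $f_w$ over $\mathcal H$ of*
$$\frac1n\sum_i\{w_i^+\mathcal L(f(X_i))+w_i^-\mathcal L(-f(X_i))\}+\lambda\|f\|^2$$
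*satisfies*
$$\mathcal E_\eta(f_w)\le C\{\lambda^\beta+(n\lambda)^{-1}+\sqrt{\tau/n}\}+2e_n,\qquad e_n=\frac1n\sum_i|w_i^+-w_i^--U_i|.$$
*Here $C$ depends only on $B',C_0,q,d,\mathcal X$.*

*Proof.* Take $g$ from Lemma 1. The criterion is no larger at $f_w$ than at $g$, so (A.1) gives
$$\lambda\|f_w\|^2-\lambda\|g\|^2\le\frac1n\sum_i(w_i^+-w_i^-)(\bar f_w-g)(X_i)\le\mathbf P_n\,U(\bar f_w-g)+2e_n,$$
where $\mathbf P_n$ is the empirical mean. With $\mathbf P$ the population mean, define
$$Z=\sup_{f\in\mathcal H}\big\{(\mathbf P_n-\mathbf P)\,U(\bar f-g)-\lambda\|f\|^2\big\}.$$
The preceding inequality implies $\mathbf P\,U(g-\bar f_w)\le\lambda\|g\|^2+Z+2e_n$. By (A.2) and Lemma 1,
$$\mathcal E_\eta(f_w)\le E[|\eta|-\eta g]+\mathbf P\,U(g-\bar f_w)\le C\lambda^\beta+Z+2e_n. \tag{A.3}$$

It remains to bound $Z$, which does not involve the weights. The term containing $g$ has mean zero and does not depend on $f$. Symmetrize the rest: replace $\mathbf P$ by an independent sample, insert independent uniform signs $\epsilon_i$, and give each sample half of the penalty. This yields
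$$EZ\le E\sup_f\Big\{\frac2n\sum_i\epsilon_iU_i\bar f(X_i)-\lambda\|f\|^2\Big\}.$$
The bars can be removed one at a time. Indeed, if $\Gamma(f)$ collects the other terms and $u$ is real, then
$$\begin{aligned}
E_\epsilon\sup_f\{\Gamma(f)+\epsilon u\bar f(x)\}&=\tfrac12\sup_{f_1,f_2}\{\Gamma(f_1)+\Gamma(f_2)+|u|\,|\bar f_1(x)-\bar f_2(x)|\}\\
&\le\tfrac12\sup_{f_1,f_2}\{\Gamma(f_1)+\Gamma(f_2)+|u|\,|f_1(x)-f_2(x)|\}\\
&=E_\epsilon\sup_f\{\Gamma(f)+\epsilon uf(x)\}.
\end{aligned}$$
Put $\xi=n^{-1}\sum_i\epsilon_iU_iK(X_i,\cdot)$. Completing the square and using $K(x,x)=1$, we obtain
$$EZ\le E\sup_f\{2\langle\xi,f\rangle-\lambda\|f\|^2\}=\frac{E\|\xi\|^2}{\lambda}=\frac{EU^2}{n\lambda}.$$
Changing one observation changes $Z$ by at most $4B'/n$. The second quoted fact and (A.3) complete the proof. ∎

The concentration inequality is needed only for the exponential tail. Taking $f=g$ shows that $Z+\lambda\|g\|^2\ge0$, so Markov's inequality suffices for all the $O_p$ statements.

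**Proof of Theorem 2.** Terms with $V_i=0$ do not depend on $f$. Apply Lemma 2 with $w_i^\pm=W_iI(V_i=\pm1)$ and $U_i=W_iV_i$. Then $e_n=0$, which gives the first bound.

The excess risk is at most $B$, so the second bound is trivial unless $1/n\le\lambda\le1$. In that range it follows from
$$(n\lambda)^{-1}\le(n\lambda)^{-2/(2+\nu)}\le\lambda^{-c_1}n^{-2/(2+\nu)},\qquad2\sqrt{\tau/n}\le\lambda^\beta+\tau\lambda^{-\beta}n^{-1}.$$
The last assertion follows from the first bound, because $c_2(1+\beta)<1$ and hence $c_2\beta<1/2$. ∎

## Appendix B. Proof of Theorem 3

Let $\kappa(x)=\int k(|z|)I(x+az\in\mathcal X)\,dz\le1$. Being convex and containing a ball, $\mathcal X$ contains a spherical sector of fixed radius and aperture with vertex at any of its points. The kernel is radial, so there are constants $\kappa_0>0$ and $a_0\in(0,1]$ such that $\kappa\ge\kappa_0$ on $\mathcal X$ whenever $a\le a_0$. We may assume $a\le a_0$, since otherwise $r_n\ge a_0^2$ and the bounds are trivial.

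Write $\kappa_i=\kappa(X_i)$, $\rho_i=\rho(X_i,D_i)$ and $b_n=(na^d)^{-1/2}+a^2$. By (C.2), $\rho$ is bounded.

**Lemma 3.** *Let $\psi(o,o')$ be bounded, with $\psi(o,o)=0$. Suppose the signed measure $A\mapsto E[\psi(o,O)I(X\in A)]$ has a density $F_o$ on $\mathcal X$ whose $C^2$ norm is bounded uniformly in $o$. Then $T_i=n^{-1}\sum_j\psi(O_i,O_j)k_{ij}$ satisfies*
$$\frac1n\sum_i\frac{|T_i-\kappa_iF_{O_i}(X_i)|}{\rho_i}=O_p(b_n).$$

*Proof.* Condition on $O_i=o$, with feature value $x$. The $n-1$ summands with $j\ne i$ are independent and have second moments at most $Ca^{-d}$. So $T_i$ has standard deviation at most $C(na^d)^{-1/2}$. By Taylor's formula and $\int zk(|z|)\,dz=0$, its mean is
$$\frac{n-1}n\int_{x+az\in\mathcal X}k(|z|)F_o(x+az)\,dz=\kappa(x)F_o(x)-a\nabla F_o(x)^T\!\int_{x+az\notin\mathcal X}zk(|z|)\,dz+O(a^2+n^{-1}).$$
The conditional mean of $|T_i-\kappa(x)F_o(x)|$ is therefore at most
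$$u(x)=Cb_n+Ca\int|z|\,k(|z|)\,I(x+az\notin\mathcal X)\,dz.$$
By convexity, the set $\{x\in\mathcal X:x+az\notin\mathcal X\}$ meets each line parallel to $z$ in length at most $a|z|$. Its volume is thus at most $Ca|z|$. Hence
$$E\frac{u(X)}{\rho(X,D)}\le2\int_{\mathcal X}u(x)\,dx\le Cb_n,$$
and Markov's inequality applies. ∎

**The population weights.** Put $J_{ij}=I_{ij}Q_{ij}V_{ij}$ and $\mu_i=E[W_iV_i\mid O_i]$. The variables $I_{ij}$ and $J_{ij}$ do not involve $X_i$ or $X_j$. For these two choices of $\psi$, the densities in Lemma 3 are therefore, for any $j\ne i$,
$$H_i(x)=E[I_{ij}\,h(x\mid M_j,D_j,Y_j)\mid O_i],\qquad G_i(x)=E[J_{ij}\,h(x\mid M_j,D_j,Y_j)\mid O_i].$$
By (C.2), both have uniformly bounded $C^2$ norms. Almost surely,
$$H_i(X_i)=\rho_i\,p(-M_i,X_i,D_i),\qquad G_i(X_i)=\mu_iH_i(X_i),\qquad E[\mu_i/p_i\mid X_i,D_i]=2\eta_{D_i}(X_i). \tag{B.1}$$
The first identity is the definition of the joint density of $(X,D,M)$. For the second, (C.1) implies that a subject with the same $(X,D)$ and the opposite modality has a score distributed as the missing score of subject $i$ given $O_i$. For each $(D_i,M_i,Y_i)$, these two identities hold at almost every feature value, which suffices because $X_i$ has a conditional density. The third follows by summing over the two values of $M_i$, again using (C.1).

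By (C.4), with probability tending to one all $\hat p_i$ exceed $p_0/2$, and $\max_i|1/\hat p_i-1/p_i|=O_p(n^{-\gamma})$. In either criterion, collect the terms with $V_{ij}=\pm1$ into weights $w_i^\pm\ge0$. Terms with $V_{ij}=0$ do not depend on $f$, so the criterion has the form required by Lemma 2. Moreover, $n^{-1/2}\le\lambda+(n\lambda)^{-1}\le r_n$. It remains to choose $U_i$ and check that $e_n=O_p(n^{-\gamma}+b_n)$.

**Part (a).** Here
$$w_i^+-w_i^-=\frac1n\sum_j\frac{J_{ij}k_{ij}}{\hat p_i\hat p_j},\qquad\text{and we take}\qquad U_i=\frac{\kappa_i\rho_i\mu_i}{p_i}.$$
Replacing $\hat p$ by $p$ changes $e_n$ by $O_p(n^{-\gamma})$, because $n^{-2}\sum_{i,j}|J_{ij}|k_{ij}$ has bounded mean. Now apply Lemma 3 to $\psi(O_i,O_j)=J_{ij}/p_j$. Its density $G_i(x)/p(-M_i,x,D_i)$ has uniformly bounded $C^2$ norm, and by (B.1) it equals $\rho_i\mu_i$ at $X_i$. Since $\rho_i/p_i$ is bounded, $e_n=O_p(n^{-\gamma}+b_n)$.

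By (B.1), $E[U\mid X]=2\kappa f^\circ$. As $\kappa_0\le\kappa\le1$, this function satisfies (G) with a constant independent of $n$. Lemma 2 gives
$$2\kappa_0\,\mathcal E_{f^\circ}(\hat f)\le\mathcal E_{2\kappa f^\circ}(\hat f)=O_p(r_n).$$

**Part (b).** Let $N_i=n^{-1}\sum_jJ_{ij}k_{ij}$ and $\hat\mu_i=N_i/S_i$, with $0/0=0$. Then $|\hat\mu_i|\le B$,
$$w_i^+-w_i^-=\frac{\hat\mu_i}{\hat p_i},\qquad\text{and we take}\qquad U_i=\frac{\mu_i}{p_i}.$$
Put $s_i=\kappa_iH_i(X_i)\ge\kappa_0p_0\rho_i$. The identity $s_i(\hat\mu_i-\mu_i)=(s_i-S_i)\hat\mu_i+(N_i-s_i\mu_i)$ and (B.1) give
$$|\hat\mu_i-\mu_i|\le\frac{B\,|S_i-\kappa_iH_i(X_i)|+|N_i-\kappa_iG_i(X_i)|}{\kappa_0p_0\,\rho_i}.$$
By Lemma 3, the average of the right side is $O_p(b_n)$. Hence $e_n=O_p(n^{-\gamma}+b_n)$. By (B.1), $E[U\mid X]=2f^*$, so Lemma 2 gives $\mathcal E_{f^*}(\hat f_N)=O_p(r_n)$. ∎

**Proof of Corollary 1.** By continuity and compactness, $\rho$ lies between two positive constants. Thus $p$ is a ratio of $C^2$ densities with positive denominator, and is itself $C^2$. If $f^\circ=bf^*$, then $f^\circ$ satisfies (G) and $\mathcal E_{f^*}\le\mathcal E_{f^\circ}/\inf b$, so part (a) applies.

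Finally, $f^\circ(x)$ is obtained from
$$f^*(x)=\sum_{j=0,1}P(D=j\mid X=x)\,\eta_j(x)$$
by multiplying the $j$th term by $\rho(x,j)$. If the two multipliers are equal, or the two terms do not have opposite signs, then $f^\circ(x)=b(x)f^*(x)$ with $b(x)$ between $\rho(x,0)$ and $\rho(x,1)$. ∎
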